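# Optimal Diagonal Preconditioning Beyond Simple Eigenvalues: Sharp Constants for the Eigenvector Balance Condition

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** condition number, diagonal and block diagonal preconditioning, multiple eigenvalues, optimality certificates, completely bounded maps

**AMS subject classifications:** 15A12, 65F35, 65F08, 90C22, 46L07

**Contents.** 1 Introduction · 2 $\kappa$-Optimal Preconditioning with Multiple Eigenvalues · 3 Certificates for the Optimal Condition Number · 4 Conclusion · A Estimates for $c(b,k)$ · B Unitary Matrices with Small Compressions · Bibliography

## Abstract

Ghadimi, Jung, Sujanani, Torregrosa-Belén and Wolkowicz show that a positive definite matrix with simple extreme eigenvalues is optimally diagonally preconditioned exactly when its two extreme eigenvectors have entries of equal modulus. With multiple eigenvalues, such a balanced pair need not exist.

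We remove the simplicity assumption. For every pair of multiplicities, every block size $b$ and every $k$, we determine exactly how much balance optimality forces between $k$ top and $k$ bottom eigenvectors. For real diagonal scaling, some pair of unit extreme eigenvectors satisfies $\sum_i|x_iy_i|\ge 2/\pi$, and $2/\pi$ cannot be increased.

This gives the exact worst-case ratio between the optimal condition number $\kappa^*$ and its best lower bound from balanced pairs with $k$ columns. For $N$ blocks and a prescribed $\kappa^*$, the worst ratio is $\min\{\sqrt{\kappa^*},N,1+b/k\}$ up to absolute constants. We also answer two questions of Tselishchev on completely bounded maps.

## 1 Introduction

Optimal diagonal preconditioning of a matrix $M\succ0$ asks for
$$\kappa^*(M)=\min_{D\succ0\text{ diagonal}}\kappa(D^{1/2}MD^{1/2}),\qquad \kappa(M)=\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)};$$
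see, e.g., [7, 9, 12, 18]. We call $M$ *optimal* if $\kappa(M)=\kappa^*(M)$. Suppose that both extreme eigenvalues are simple, with unit eigenvectors $x$ and $y$. The main result of Ghadimi et al. [9, Theorem 2.7] says that $M$ is then optimal if, and only if,
$$|x_i|=|y_i|,\qquad i=1,\dots,n. \tag{1.1}$$

For the nonsmooth case, [9] suggests choosing $x$ and $y$ in the extreme eigenspaces. Condition (1.1) then remains sufficient, but it is no longer necessary (Example 2.2). This failure occurs for an open set of inputs (Remark 3.4).

We determine what replaces (1.1), in three steps.

(i): We find the best possible balance condition for arbitrary multiplicities, for both diagonal and block diagonal preconditioners.

(ii): Any pair satisfying (1.1), eigenvectors or not, certifies that $\kappa^*(M)\ge x^TMx/y^TMy$. We find the exact worst-case loss of these certificates and of their analogues with $k$ columns.

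(iii): We find the order of this loss when the number of blocks and the value of $\kappa^*$ are prescribed as well.

### 1.1 Main Contributions

The main result is Theorem 2.6. Its simplest case concerns a real optimal matrix whose extreme eigenvalues have multiplicities $p$ and $q$. Such a matrix has unit extreme eigenvectors with
$$\sum_i|x_iy_i|\ \ge\ \gamma_p\gamma_q\ >\ \frac2\pi,\qquad \gamma_p=\sqrt{\frac p\pi}\,\frac{\Gamma(p/2)}{\Gamma((p+1)/2)}. \tag{1.2}$$
The constant $\gamma_p\gamma_q$ is best possible for every $p$ and $q$. Since $\gamma_1=1$, the case $p=q=1$ is (1.1). The theorem gives the best constant for all block sizes $b$ and all numbers $k$ of eigenvectors, over $\mathbb R$ and $\mathbb C$.

Second, let $\beta_k(M)$ be the best lower bound on $\kappa^*(M)$ from a balanced pair with $k$ columns; see (1.3). Theorem 3.3 gives the least $C$ such that $\kappa^*\le C\beta_k$. Table 1.1 lists some values. It follows that $\Theta(b/\epsilon)$ columns are necessary and sufficient to certify $\kappa^*$ within a factor $1+\epsilon$ in all dimensions, for $0<\epsilon\le1$. In contrast, exact certificates for real diagonal scaling can require about $\sqrt{2n}$ columns (Proposition 2.3).

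**Table 1.1: Least $C$ in $\kappa^*\le C\beta_1$**

| Block size | Multiplicities at an optimum | Real | Complex |
|---|---|---|---|
| $1$ | $(1,1)$, as in [9] | $1$ | $1$ |
| $1$ | $(1,2)$ | $\pi^2/8$ | $9/8$ |
| $1$ | $(2,2)$ | $\pi^4/64$ | $81/64$ |
| $1$ | $(1,\text{any})$ | $\pi/2$ | $4/\pi$ |
| $1$ | any | $\pi^2/4$ | $16/\pi^2$ |
| $b$ | any | $\dfrac{\pi\,\Gamma(b/2+1)^2}{\Gamma((b+1)/2)^2}$ | $\dfrac{4\,(b!)^2}{\pi\,\Gamma(b+1/2)^2}$ |

Third, Theorem 3.6 shows that with $N$ blocks of order $b$, the worst ratio $\kappa^*/\beta_k$ has order $\min\{\sqrt{\kappa^*},N,1+b/k\}$, uniformly in all four parameters.

Finally, Tselishchev [20, §2.6, Remarks 1 and 2] considers the least $K(r)$ such that $\|\Phi\|_{cb}\le K(r)\|\Phi\|$ for maps $\Phi$ on $\ell_\infty^N$ with $\operatorname{rank}\Phi(e_i)\le r$. He asks for the value of $K(1)$ and for the growth of $K(r)$. Corollary 3.7 gives
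$$K(r)=\frac{2\,r!}{\sqrt\pi\,\Gamma(r+1/2)},\qquad K(1)=\frac4\pi,\qquad K(r)\sim2\sqrt{r/\pi}.$$

### 1.2 Background; Preliminaries

Conditions of the form (1.1) go back to Forsythe and Straus [8]; see also Golub and Varah [10]. The bound $\beta_1$ is Bauer's [2], and McCarthy and Strang [14] showed that it need not equal $\kappa^*$. Exact optimality conditions in terms of convex hulls are classical, e.g., Shapiro [19]. We recall one in Lemma 2.1.

The closest quantitative results are upper bounds for $k=1$, stated in other settings. Tselishchev [20] proves $K(1)\le2$, which implies $\kappa^*\le4\beta_1$ for complex diagonal scaling. He notes that Gaussian variables improve his constant. The upper bounds in the last two rows of Table 1.1, for real matrices and for complex matrices with $b=1$, can also be deduced from the matrix cube theorems [3, 4, 11]. We claim no novelty for those inequalities. Sharpness for general matrix cubes [11] does not give sharpness for preconditioning, whose instances have a much more special form. Our contribution is the matching examples, the exact dependence on $p,q,b,k$, and the four-parameter estimate.

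Random rounding, with extremal examples built from an invariant measure, is the method of the little Grothendieck theorem [16, §5]. Versions with a rank constraint and with matrix variables appear in [5] and [1]. We use this method on a product of two Stiefel manifolds. Other borrowed arguments are credited where they are used.

#### 1.2.1 Notation

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. Over $\mathbb R$, "unitary" means orthogonal. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. A matrix is *normalized* if its Frobenius norm is one. A *standard Gaussian* matrix has independent centered Gaussian entries in $\mathbb F$ with $\mathbb E|g|^2=1$, circularly symmetric if $\mathbb F=\mathbb C$.

Partition the $n$ coordinates into $N$ blocks of order at most $b$. From now on, $\kappa^*$ and "optimal" refer to block diagonal $D\succ0$. Equivalently, $\kappa^*(M)$ is the least $t$ such that $D\preceq M\preceq tD$ for some block diagonal $D$. It is attained by compactness.

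We write $X_i$ for the $i$th block of rows of $X$. Two nonzero matrices $X,Y$ with $n$ rows are *balanced* if $X_iX_i^*=Y_iY_i^*$ for all $i$. Define
$$\beta_k(M)=\max\left\{\frac{\operatorname{tr}X^*MX}{\operatorname{tr}Y^*MY}: X,Y\in\mathbb F^{n\times k}\text{ balanced}\right\}. \tag{1.3}$$

Let $\mathcal E_+$ and $\mathcal E_-$ be the eigenspaces of $\lambda_{\max}(M)$ and $\lambda_{\min}(M)$, with orthogonal projections $\Pi_\pm$. Their *overlap* is
$$\theta_k(M)=\max\sum_{i=1}^N\|X_i^*Y_i\|_*, \tag{1.4}$$
where $X,Y\in\mathbb F^{n\times k}$ are normalized, with columns in $\mathcal E_+$ and $\mathcal E_-$ respectively. For $b=k=1$ the sum is $\sum_i|x_iy_i|$.

Let $\mathcal S_k$ be the group of isometries $S$ of $\mathbb F^{n\times k}$ of the form $(SY)_i=Y_iS_i$, with each $S_i$ unitary of order $k$. Matrices of order $n$ act on $\mathbb F^{n\times k}$ by left multiplication.

**Lemma 1.1.** *For $M\succ0$,*
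$$\beta_k(M)=\max_{S\in\mathcal S_k}\|M^{1/2}SM^{-1/2}\|^2,\qquad \theta_k(M)=\max_{S\in\mathcal S_k}\|\Pi_+S\Pi_-\|. \tag{1.5}$$
*We have $\theta_k(M)\le1$, with equality exactly when some pair admissible in (1.4) is balanced. Moreover, $\beta_k$ is unchanged by block diagonal scaling, and $1\le\beta_1\le\beta_k\le\kappa^*$.*

*Proof.* By polar decomposition, nonzero $X,Y\in\mathbb F^{n\times k}$ are balanced exactly when $X=SY$ for some $S\in\mathcal S_k$. Also,
$$\sum_i\|X_i^*Y_i\|_*=\max_{S\in\mathcal S_k}\operatorname{Re}\langle X,SY\rangle .$$
These facts give (1.5) and the equality case.

The map $(X,Y)\mapsto(D^{1/2}X,D^{1/2}Y)$ is a bijection of the balanced pairs, which gives the invariance. Balanced matrices have equal Frobenius norms, so $\beta_k\le\kappa$. By invariance, $\beta_k\le\kappa^*$. The other inequalities follow by taking $X=Y$ and by appending zero columns. ∎

## 2 $\kappa$-Optimal Preconditioning with Multiple Eigenvalues

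We first recall the exact optimality condition, which may involve many eigenvectors. We then compress it to $k$ eigenvectors and show that the resulting loss is unavoidable. In this section $M$ is not a multiple of $I$.

### 2.1 Optimality Conditions

**Lemma 2.1** (cf. [14, 19]). *The matrix $M$ is optimal if, and only if, there is a balanced pair $(P,Q)$ with columns in $\mathcal E_+$ and $\mathcal E_-$ respectively. One may take $P$ and $Q$ normalized, with $\dim\mathcal E_+$ and $\dim\mathcal E_-$ columns.*

*Proof.* Such a pair gives $\beta_k(M)=\kappa(M)$ for large $k$, so $M$ is optimal by Lemma 1.1.

Conversely, let $\mathcal C_\pm$ be the set of block diagonal parts of matrices $Z\succeq0$ with trace one and range in $\mathcal E_\pm$. Both sets are compact and convex. If they are disjoint, separation gives a Hermitian block diagonal $H$ with
$$h_+:=\max_{x\in\mathcal E_+,\,\|x\|=1}x^*Hx\ <\ \min_{y\in\mathcal E_-,\,\|y\|=1}y^*Hy=:h_-.$$
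At $t=0$, the extreme eigenvalues of $(I+tH)M(I+tH)$ have right derivatives $2\lambda_{\max}h_+$ and $2\lambda_{\min}h_-$. So $\log\kappa$ has right derivative $2(h_+-h_-)<0$, and $M$ is not optimal.

Hence an optimal $M$ admits $Z_+$ and $Z_-$ with the same block diagonal part. Factor $Z_+=PP^*$ and $Z_-=QQ^*$. ∎

**Example 2.2.** Let $\mathbb F=\mathbb R$, $b=1$, $e=(1,1,1)^T$ and $M=I+ee^T$. The matrices $Z_+=ee^T/3$ and $Z_-=(I-Z_+)/2$ have the same diagonal, so $M$ is optimal. No vector with entries $\pm1$ is orthogonal to $e$. Thus no extreme eigenvectors satisfy (1.1).

The next result counts the columns that an exact condition needs. Its upper bound is Pataki's rank argument [15]. Put $\delta(k)=k(k+1)/2$ over $\mathbb R$ and $\delta(k)=k^2$ over $\mathbb C$.

**Proposition 2.3.** *Let $b=1$ and $n\ge2$. The least $k$ such that $\theta_k(M)=1$ for all optimal $M$ of order $n$ is $\max\{k:\delta(k)\le n\}$.*

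*Proof.* The pairs $(Z_+,Z_-)$ in the proof of Lemma 2.1 form a compact convex set. It is cut out of a product of two semidefinite cones by $n+1$ linear equations. Take an extreme point, with ranks $\rho_\pm\ge1$. The Hermitian perturbations supported on the two ranges form a space of dimension $\delta(\rho_+)+\delta(\rho_-)$. No nonzero such perturbation satisfies the homogeneous equations. So $\delta(\rho_+)+\delta(\rho_-)\le n+1$, and $\delta(\rho_\pm)\le n$.

Conversely, let $k\ge2$ and $\delta(k)\le n$, so that $n>k$. Choose $Q\in\mathbb F^{n\times k}$ with generic rows $q_i^*$. Then the $q_iq_i^*$ span the Hermitian matrices, and any $k$ rows are independent. The latter property gives an $x$ with $Q^*x=0$ and no zero entry. Replacing $(q_i,x_i)$ by $(t_iq_i,x_i/t_i)$ for suitable $t_i>0$, we arrange that $|x_i|=\|q_i\|$.

Take $M$ with $\mathcal E_+=\operatorname{span}x$ and $\mathcal E_-=\operatorname{range}Q$. It is optimal by Lemma 2.1. Any balanced pair in these eigenspaces has $XX^*=txx^*$ with $t>0$, and $YY^*=QZQ^*$ with $q_i^*Zq_i=t\|q_i\|^2$ for all $i$. This forces $Z=tI$, so $Y$ has rank $k$. ∎

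Our remaining examples share one form. Call $P\in\mathbb F^{n\times p}$, $Q\in\mathbb F^{n\times q}$ an *isotropic pair* if
$$P^*P=I,\qquad Q^*Q=I,\qquad P^*Q=0,\qquad (P/\sqrt p,\ Q/\sqrt q)\text{ is balanced}.$$
For $s>1$, put
$$M_s=I+(s-1)PP^*+(s^{-1}-1)QQ^*. \tag{2.1}$$
The extreme eigenvalues of $M_s$ have multiplicities $p$ and $q$. By Lemma 2.1 it is optimal, with $\kappa^*(M_s)=s^2$. Its overlap does not depend on $s$:
$$\theta_k(M_s)=\max\Big\{\sum_i\|A^*P_i^*Q_iB\|_*: A\in\mathbb F^{p\times k},\ B\in\mathbb F^{q\times k}\text{ normalized}\Big\}. \tag{2.2}$$
Enlarging blocks, or adding blocks, by zero rows of $P$ and $Q$ changes none of these facts.

### 2.2 Sharp Characterization of $\kappa$-Optimal Scaling

Let $r\le\min\{p,q\}$, and put $k_p=\min\{k,p\}$ and $k_q=\min\{k,q\}$. Take independent Haar unitary matrices of orders $p$ and $q$. Let $U$ and $V$ be their upper left corners of sizes $r\times k_p$ and $r\times k_q$. Define
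$$c(p,q,r,k)=\sqrt{\frac{pq}{k_pk_q}}\ \frac{\mathbb E\|U^*V\|_*}{r}. \tag{2.3}$$
The next two lemmas show that this constant governs both compression and the extremal examples.

**Lemma 2.4.** *Let $A\in\mathbb F^{p\times k_p}$ and $B\in\mathbb F^{q\times k_q}$ be independent and uniformly distributed among matrices with orthonormal columns. If $T\in\mathbb F^{p\times q}$ has rank at most $r$, then*
$$\mathbb E\|A^*TB\|_*\ \ge\ \sqrt{\frac{k_pk_q}{pq}}\ c(p,q,r,k)\,\|T\|_*.$$

*Proof.* Let $\sigma\in\mathbb R^r_+$ list the $r$ largest singular values of $T$. By unitary invariance, the left side equals $\varphi(\sigma)=\mathbb E\|U^*\operatorname{Diag}(\sigma)V\|_*$. The function $\varphi$ is convex, positively homogeneous and invariant under permutations. Averaging over permutations gives $\varphi(\sigma)\ge\varphi(1,\dots,1)\|T\|_*/r$. ∎

**Lemma 2.5.** *Let $L\in\mathbb F^{r\times p}$ and $R\in\mathbb F^{r\times q}$ be independent and uniformly distributed among matrices with orthonormal rows. For all normalized $A\in\mathbb F^{p\times k}$ and $B\in\mathbb F^{q\times k}$,*
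$$\frac{\sqrt{pq}}r\ \mathbb E\|A^*L^*RB\|_*\ \le\ c(p,q,r,k).$$

*Proof.* Let $A_0$ and $B_0$ be the diagonal matrices of singular values of $A$ and $B$, of orders $k_p$ and $k_q$. By unitary invariance, the expectation equals $\mathbb E\|A_0WB_0\|_*$ with $W=U^*V$. A singular value decomposition $W=\sum_j\sigma_ju_jv_j^*$ gives
$$\|A_0WB_0\|_*\le\sum_j\sigma_j\|A_0u_j\|\,\|B_0v_j\|\le\big(\operatorname{tr}A_0^2(WW^*)^{1/2}\big)^{1/2}\big(\operatorname{tr}B_0^2(W^*W)^{1/2}\big)^{1/2}.$$
The law of $W$ is invariant under left and right unitary multiplication. Therefore
$$\mathbb E(WW^*)^{1/2}=\frac{\mathbb E\|W\|_*}{k_p}I,\qquad \mathbb E(W^*W)^{1/2}=\frac{\mathbb E\|W\|_*}{k_q}I.$$
Since $\operatorname{tr}A_0^2=\operatorname{tr}B_0^2=1$, Cauchy–Schwarz gives $\mathbb E\|A_0WB_0\|_*\le\mathbb E\|W\|_*/\sqrt{k_pk_q}$. ∎

**Theorem 2.6** (Sharp balance condition). *Let $b,k,p,q\ge1$, $r=\min\{b,p,q\}$ and $c=c(p,q,r,k)$. Let the blocks have order at most $b$, and let $M\succ0$ satisfy $\dim\mathcal E_+\le p$ and $\dim\mathcal E_-\le q$.*

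1. *If $M$ is optimal, then $\theta_k(M)\ge c$.*
2. *Whether or not $M$ is optimal, $\theta_k(M)^2\kappa(M)\le\beta_k(M)\le\kappa^*(M)$.*
3. *The constant $c$ is best possible. For every $\epsilon>0$ there is an isotropic pair with $p$ and $q$ columns, and blocks of order $b$, such that $\theta_k(M_s)\le c+\epsilon$ for all $s>1$.*

*If $k\ge\max\{p,q\}$, then $c=1$, and $M$ is optimal if, and only if, $\theta_k(M)=1$. The case $b=k=p=q=1$ is (1.1).*

*Proof.* 1. Lemma 2.1 gives a normalized balanced pair $P\in\mathbb F^{n\times p}$, $Q\in\mathbb F^{n\times q}$ in the extreme eigenspaces, after appending zero columns if needed. The matrix $T_i=P_i^*Q_i$ has rank at most $r$. Balance gives $T_iT_i^*=(P_i^*P_i)^2$, so
$$\sum_i\|T_i\|_*=\sum_i\|P_i\|_F^2=1.$$
Let $A,B$ be as in Lemma 2.4. The matrices $PA$ and $QB$ have at most $k$ columns, which lie in $\mathcal E_+$ and $\mathcal E_-$. Hence
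$$\sum_i\|A^*T_iB\|_*\le\theta_k(M)\,\|PA\|_F\|QB\|_F.$$
Take expectations. By Lemma 2.4, the left side has mean at least $c\sqrt{k_pk_q/(pq)}$. Since $\mathbb E\|PA\|_F^2=k_p/p$ and $\mathbb E\|QB\|_F^2=k_q/q$, the right side has mean at most $\theta_k(M)\sqrt{k_pk_q/(pq)}$.

2. For $X,Y$ as in (1.4) and $S\in\mathcal S_k$,
$$\langle X,M^{1/2}SM^{-1/2}Y\rangle=\sqrt{\kappa(M)}\,\langle X,SY\rangle.$$
Now apply Lemma 1.1.

3. Let $\Omega$ be the compact set of pairs $(L,R)$ in Lemma 2.5. The functions
$$f_{A,B}(L,R)=\frac{\sqrt{pq}}r\|A^*L^*RB\|_*,\qquad A,B\text{ normalized},$$
have a common Lipschitz constant on $\Omega$. Partition $\Omega$ into finitely many Borel sets of small diameter, and move the uniform measure of each set to one of its points. By Lemma 2.5, this gives a finitely supported probability measure $\mu$ with
$$\int f_{A,B}\,d\mu\le c+\epsilon\quad\text{for all normalized }A,B. \tag{2.4}$$

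Average $\mu$ over the maps $(L,R)\mapsto(LO,RO')$, where $O$ and $O'$ range independently over the signed permutation matrices. These maps permute the functions $f_{A,B}$, so (2.4) still holds. Let the averaged measure have atoms $(L_i,R_i)$ with weights $w_i$.

A matrix that commutes with all signed permutations is scalar. Taking traces, and using the symmetry $R\mapsto-R$, we get
$$\sum_iw_iL_i^*L_i=\frac rpI,\qquad\sum_iw_iR_i^*R_i=\frac rqI,\qquad\sum_iw_iL_i^*R_i=0.$$
Use one block for each atom, and set
$$P_i=\sqrt{w_ip/r}\ L_i,\qquad Q_i=\sqrt{w_iq/r}\ R_i.$$
Then $P^*P=I$, $Q^*Q=I$ and $P^*Q=0$. Also $P_iP_i^*/p=(w_i/r)I=Q_iQ_i^*/q$. So the pair is isotropic. Enlarge each block to order $b$ by zero rows. By (2.2) and (2.4), $\theta_k(M_s)\le c+\epsilon$.

Finally, if $k\ge\max\{p,q\}$, then $U$ and $V$ have orthonormal rows. Thus $\|U^*V\|_*=r$ and $c=1$. The equivalence follows from items 1 and 2. ∎

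#### 2.2.1 Evaluating the Constant

Let $m_j$ be the expected length of a standard Gaussian vector in $\mathbb F^j$:
$$m_j=\sqrt2\,\frac{\Gamma((j+1)/2)}{\Gamma(j/2)}\ \text{ over }\mathbb R,\qquad m_j=\frac{\Gamma(j+1/2)}{\Gamma(j)}\ \text{ over }\mathbb C.$$
For independent standard Gaussian $G,H\in\mathbb F^{b\times k}$, define
$$c(b,k)=\frac{\mathbb E\|G^*H\|_*}{bk}.$$

**Proposition 2.7.** *We have*
$$c(p,q,r,1)=\frac{m_1m_r\sqrt{pq}}{r\,m_pm_q},\qquad c(b,1)=\frac{m_1m_b}b,\qquad\lim_{p\to\infty}c(p,p,b,k)=c(b,k).$$
*Moreover,*
$$1+\frac b{12k}\ \le\ c(b,k)^{-2}\ \le\ 1+\frac{8b}k. \tag{2.5}$$

*Proof.* Let $g\in\mathbb F^p$ and $h\in\mathbb F^q$ be independent standard Gaussian vectors. Conditioning on $g$ gives $\mathbb E|\sum_{j\le r}\bar g_jh_j|=m_1m_r$. The length and direction of a Gaussian vector are independent, so this expectation also equals $m_pm_q\mathbb E|U^*V|$. This proves the first two formulas.

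As $p=q\to\infty$, the pair $(\sqrt p\,U,\sqrt p\,V)$ converges in law to $(G,H)$. Also,
$$\mathbb E(p\|U^*V\|_*)^2\le p^2\,\mathbb E\|U\|_F^2\,\mathbb E\|V\|_F^2=(bk)^2.$$
The limit follows by uniform integrability. We prove (2.5) in Appendix A. ∎

Over $\mathbb R$ we have $\gamma_p=m_1\sqrt p/m_p$, $m_1^2=2/\pi$ and $m_p<\sqrt p$. This proves (1.2).

**Corollary 2.8.** *The infimum of $\theta_k(M)$, over optimal matrices of all orders with blocks of order at most $b$, equals $c(b,k)$.*

*Proof.* Let $p=q\to\infty$ in items 1 and 3 of Theorem 2.6. ∎

## 3 Certificates for the Optimal Condition Number

The bound $\beta_k$ ranges over all balanced pairs, including those outside the extreme eigenspaces. We show that for the matrices $M_s$ this freedom gains only a lower order term.

### 3.1 The Exact Worst-Case Ratio

**Lemma 3.1.** *Let $M_s$ be as in (2.1), and write $\theta=\theta_k(M_s)$ and $\beta=\beta_k(M_s)$. Then*
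$$\beta\le\theta^2s^2+2s\qquad\text{and}\qquad\sqrt\beta\le\theta s+\sqrt s.$$

*Proof.* Put $a=s-1$. Then $M_s\preceq I+a\Pi_+$ and $M_s^{-1}\preceq I+a\Pi_-$. Let $S$ attain the first maximum in (1.5), and put $\Pi'=S\Pi_-S^*$. This is an orthogonal projection with $\|\Pi_+\Pi'\|\le\theta$. The largest eigenvalue of a product of two positive definite operators is monotone in each factor. Hence
$$\beta=\lambda_{\max}(M_s\,SM_s^{-1}S^*)\le\lambda:=\lambda_{\max}\big((I+a\Pi_+)(I+a\Pi')\big).$$

We claim that
$$\sqrt\lambda-s/\sqrt\lambda\le a\theta. \tag{3.1}$$
By Jordan's lemma on two projections, the space is an orthogonal sum of common invariant lines and planes, with both projections of rank one on each plane.

If $\lambda$ is attained on a line, then either $\lambda\le s$, or $\lambda=s^2$ and $\theta=1$. In both cases (3.1) holds. On a plane, the product has determinant $s^2$ and trace at most $2s+a^2\theta^2$. If $\lambda$ is attained there, then $\lambda+s^2/\lambda\le2s+a^2\theta^2$, which gives (3.1).

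Both assertions are clear if $\lambda\le s$. Otherwise, squaring (3.1) gives the first, and $s/\sqrt\lambda\le\sqrt s$ gives the second. ∎

We also need a standard averaging bound; compare [6] and [12, Appendix C]. It concerns the block Jacobi preconditioner, which is the $\omega$-optimal preconditioner of [9].

**Lemma 3.2.** *Let $J$ be the block diagonal part of $M$. Then*
$$\kappa^*(M)\le\kappa(J^{-1/2}MJ^{-1/2})\le\beta_1(M)\min\{\beta_1(M),N\}.$$

*Proof.* Let $S$ be block diagonal with blocks $\pm I$. The pair $(Sy,y)$ is balanced for every $y\ne0$, so $\beta_1^{-1}M\preceq SMS\preceq\beta_1M$. Averaging over the signs gives $\beta_1^{-1}M\preceq J\preceq\beta_1M$. Cauchy–Schwarz gives $M\preceq NJ$. ∎

**Theorem 3.3** (Sharp certificate bound). *For every $M\succ0$ with blocks of order at most $b$,*
$$\beta_k(M)\le\kappa^*(M)\le c(b,k)^{-2}\,\beta_k(M).$$
*If some optimal scaling of $M$ has extreme multiplicities at most $p$ and $q$, then $c(b,k)$ may be replaced by $c(p,q,\min\{b,p,q\},k)$. Each of these constants is best possible.*

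*Proof.* Both $\beta_k$ and $\kappa^*$ are invariant under scaling, so we may assume that $M$ is optimal. The case $\kappa^*=1$ is trivial. Otherwise, the inequalities follow from items 1 and 2 of Theorem 2.6 and from Corollary 2.8.

For sharpness, take the matrices in item 3 of Theorem 2.6. By Lemma 3.1,
$$\frac{\beta_k(M_s)}{\kappa^*(M_s)}\le(c+\epsilon)^2+\frac2s.$$
Let $s\to\infty$ and $\epsilon\to0$. For $c(b,k)$, let $p=q\to\infty$ as well. ∎

Theorem 3.3 and Proposition 2.7 give Table 1.1. By (2.5), the inequality $\kappa^*\le(1+\epsilon)\beta_k$ holds for all matrices if $k\ge8b/\epsilon$. It fails for some matrix if $k<b/(12\epsilon)$.

**Remark 3.4.** Both $\beta_1$ and $\kappa^*$ are continuous in $M$. So for each $1<C<\pi^2/4$, in a suitable dimension, the real matrices with $\kappa^*>C\beta_1$ for diagonal scaling form a nonempty open set. No optimal scaling of a matrix in this set has two simple extreme eigenvalues or satisfies (1.1).

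### 3.2 A Prescribed Number of Blocks

The examples in Theorem 2.6 use many blocks. The following lemma, proved in Appendix B, gives the same order of loss with only about $b/k$ blocks.

**Lemma 3.5.** *There is an absolute constant $C_0$ with the following property. For all integers $\nu,k\ge1$ there are unitary matrices $O_1,\dots,O_\nu$ of order $d=\nu k$ such that*
$$\sum_{i=1}^\nu\|A^*O_iB\|_*\le C_0\sqrt\nu\qquad\text{for all normalized }A,B\in\mathbb F^{d\times k}.$$

**Theorem 3.6** (Dependence on all parameters). *There is an absolute constant $c_0>0$ with the following property. Fix $N\ge2$ blocks of order $b$, an integer $k\ge1$ and a number $\bar\kappa>1$. Put $m=\min\{\sqrt{\bar\kappa},N,1+b/k\}$. Then*
$$c_0\,m\ \le\ \sup\left\{\frac{\kappa^*(M)}{\beta_k(M)}:\kappa^*(M)=\bar\kappa\right\}\ \le\ 8m.$$

*Proof.* Lemma 3.2 bounds the ratio by $\sqrt{\bar\kappa}$ and by $N$. Theorem 3.3 and (2.5) bound it by $1+8b/k$.

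For the lower bound, first let $b\ge k$. Put $\nu=\min\{\lfloor N/2\rfloor,\lfloor b/k\rfloor\}$, so that $\nu\ge m/3$. With the matrices of Lemma 3.5, define $2\nu$ blocks of order $d=\nu k\le b$ by
$$P_i=P_{\nu+i}=\frac{I}{\sqrt{2\nu}},\qquad Q_i=-Q_{\nu+i}=\frac{O_i}{\sqrt{2\nu}},\qquad i=1,\dots,\nu.$$
This pair is isotropic. Extend it by zero rows to $N$ blocks of order $b$, and take $s=\sqrt{\bar\kappa}$. By (2.2), $\theta_k(M_s)\le C_0/\sqrt\nu$. Lemma 3.1 gives
$$\frac{\beta_k(M_s)}{\bar\kappa}\le\frac{C_0^2}\nu+\frac2{\sqrt{\bar\kappa}}\le\frac{3C_0^2+2}m.$$

If $b<k$, then $m<2$, while every ratio is at least one. The construction with $\nu=d=1$ and $O_1=1$ shows that the set of matrices is nonempty. ∎

When the blocks are unrestricted, the first term of $m$ is exact. Indeed, fix $k$ and $s=\sqrt{\bar\kappa}$. By Theorem 2.6 and Proposition 2.7, $\theta_k(M_s)$ can be made arbitrarily small by taking $b$ large. The second bound in Lemma 3.1, together with Lemma 3.2, then shows that the infimum of $\beta_k$ is $\sqrt{\bar\kappa}$. Thus $\kappa^*\le\beta_1^2$ is sharp at every value of $\kappa^*$. Optimality of the exponent $2$ in the corresponding similarity problem is due to Pisier [17].

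### 3.3 Completely Bounded Maps

Here $\mathbb F=\mathbb C$. Let $\Phi:\ell_\infty^N\to\mathbb C^{h\times h}$ be linear, and put $T_i=\Phi(e_i)$. Its $k$th amplification has norm $\|\Phi\|_k=\max\|\sum_iT_i\otimes S_i\|$, where the $S_i$ are contractions of order $k$. These norms increase from $\|\Phi\|_1=\|\Phi\|$ to $\|\Phi\|_{cb}$. Duality of the operator and nuclear norms gives
$$\|\Phi\|_k=\max\Big\{\sum_i\|X^*T_iY\|_*:X,Y\in\mathbb C^{h\times k}\text{ normalized}\Big\}. \tag{3.2}$$

**Corollary 3.7.** *If $\operatorname{rank}\Phi(e_i)\le r$ for all $i$, then $\|\Phi\|_{cb}\le c(r,k)^{-1}\|\Phi\|_k$. For all $r$ and $k$, no smaller constant works for all $N$ and $h$. In particular,*
$$K(r)=c(r,1)^{-1}=\frac{2\,r!}{\sqrt\pi\,\Gamma(r+1/2)}.$$

*Proof.* Let $p\ge\max\{r,k\}$, and let $X,Y$ attain $\|\Phi\|_p$ in (3.2). For $A,B$ as in Lemma 2.4 with $q=p$,
$$\sum_i\|A^*(X^*T_iY)B\|_*\le\|\Phi\|_k\,\|XA\|_F\|YB\|_F.$$
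Taking expectations gives $c(p,p,r,k)\|\Phi\|_p\le\|\Phi\|_k$. Let $p\to\infty$.

For sharpness, take the isotropic pair in item 3 of Theorem 2.6 with $b=r$ and $q=p$. Set $T_i=P_i^*Q_i$. By (2.2), $\|\Phi\|_k\le c(p,p,r,k)+\epsilon$. The choice $X=Y=I/\sqrt p$ gives $\|\Phi\|_p\ge\sum_i\|P_i\|_F^2/p=1$. Let $\epsilon\to0$ and $p\to\infty$. ∎

## 4 Conclusion

The balance condition of [9] is the case of multiplicity one in a family of sharp inequalities. For real diagonal scaling, multiple eigenvalues can reduce the overlap of a single pair to nearly $2/\pi$, and its certificate by a factor of nearly $\pi^2/4$, but no further. For blocks of order $b$ and certificates with $k$ columns, the exact worst-case factor is $c(b,k)^{-2}$.

Our exact constants are extrema over all dimensions. For a fixed partition and a fixed value of $\kappa^*$, Theorem 3.6 determines the worst ratio only up to an absolute factor. We leave its exact value open.

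## A Estimates for $c(b,k)$

We prove (2.5). Put $\eta=1$ over $\mathbb R$ and $\eta=0$ over $\mathbb C$. Let $Z=GG^*$, $Z'=HH^*$ and $W=G^*H$. We use the following standard Wishart moments, in which $C$ is a fixed Hermitian matrix:
$$\mathbb E\,ZCZ=k(k+\eta)C+k(\operatorname{tr}C)I,\qquad\mathbb E(\operatorname{tr}Z)^2=bk(bk+1+\eta),$$
$$\mathbb E\operatorname{tr}Z^2=bk(k+b+\eta),\qquad\mathbb E\operatorname{tr}Z^3=bk\big(k^2+3bk+b^2+1+3\eta(k+b+1)\big).$$

*Upper bound.* The singular values $\sigma_j$ of $W$ satisfy $\mathbb E\sum_j\sigma_j^2=bk^2$ and
$$\mathbb E\sum_j\sigma_j^4=\mathbb E\operatorname{tr}ZZ'ZZ'=bk^2\big[(k+\eta)(k+b+\eta)+bk+1+\eta\big]\le bk^4(1+8b/k).$$
Hölder's inequality gives
$$(\mathbb E\|W\|_*)^2\ge\frac{(\mathbb E\sum_j\sigma_j^2)^3}{\mathbb E\sum_j\sigma_j^4}\ge\frac{b^2k^2}{1+8b/k}.$$

*Lower bound.* Write $c=c(b,k)$. From $\|W\|_*\le\sqrt k\,\|W\|_F$ we get $c^{-2}\ge b/k$. This suffices if $b\ge2k$.

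For any $b$ and $k$, concavity of the trace of the square root gives
$$\mathbb E\|W\|_*=\mathbb E\operatorname{tr}(G^*Z'G)^{1/2}\le\sqrt k\ \mathbb E\|G\|_*. \tag{A.1}$$
So $c\le\mathbb E\sqrt\xi$, where $\xi$ is a uniformly chosen eigenvalue of $Z/k$. The moment formulas give
$$\mathbb E\xi=1,\qquad v:=\mathbb E(\xi-1)^2=\frac{b+\eta}k,\qquad\mathbb E(\xi-1)^3=\frac{b^2+1+3\eta(b+1)}{k^2}\le2v^2.$$
By Cauchy–Schwarz,
$$2(1-c)\ge\mathbb E(\sqrt\xi-1)^2\ge\mathbb E\frac{(\xi-1)^2}{2(\xi+1)}\ge\frac{v^2}{2\,\mathbb E[(\xi-1)^2(\xi+1)]}\ge\frac v{4(1+v)}.$$
If $b\le2k$, the last quantity is at least $b/(12k)$. Since $c^{-2}\ge1+2(1-c)$, the proof is complete. ∎

## B Unitary Matrices with Small Compressions

We prove Lemma 3.5. Step 1 uses a splitting argument of Varopoulos [21]. Step 3 is the Gaussian comparison of Marcus and Pisier [13].

For a tuple $T=(T_1,\dots,T_\nu)$ of matrices of order $d=\nu k$, define
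$$f(T)=\max_{A,B}\sum_i\|A^*T_iB\|_*,\qquad h(T)=\max_{1\le j\le k}\ \max_{V,W}\Big(\frac1j\sum_i\|V^*T_iW\|_F^2\Big)^{1/2}.$$
Here $A,B\in\mathbb F^{d\times k}$ are normalized, and $V,W\in\mathbb F^{d\times j}$ have operator norm at most one.

*Step 1: $f(T)\le2\sqrt\nu\,h(T)$.* By singular value decomposition, we may take $A=VA_0$ and $B=WB_0$. Here $V,W$ have $k$ orthonormal columns, and $A_0,B_0$ are nonnegative, diagonal and normalized. Put $Z_i=V^*T_iW$ and $w_{\ell t}=\sum_i|(Z_i)_{\ell t}|^2$.

Every $j\times j$ submatrix of $w$ has total sum at most $jh(T)^2$. It therefore has a row and a column with sums at most $h(T)^2$. Starting from the whole matrix, choose such a row and column. Assign the entries of that row to a first class and the other entries of that column to a second class. Delete both, and repeat on the remaining submatrix. In the end, the first class has row sums at most $h(T)^2$, and the second has column sums at most $h(T)^2$.

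Split $Z_i=Z_i'+Z_i''$ according to the two classes. Then
$$\sum_i\|A_0Z_i'B_0\|_*\le\sum_i\|A_0Z_i'\|_F\le\sqrt\nu\,\Big(\sum_i\|A_0Z_i'\|_F^2\Big)^{1/2}\le\sqrt\nu\,h(T).$$
The same bound holds for the $Z_i''$, using $\|Z_i''B_0\|_F$.

*Step 2: $\mathbb E\,h(G)\le C_1\sqrt d$ for independent standard Gaussian $G_i$ of order $d$.* Fix $j\le k$. The operator norm unit ball of $\mathbb F^{d\times j}$ has a $1/4$-net with at most $9^{2dj}$ points. The maximum over $V,W$ of
$$\Big(\sum_i\|V^*G_iW\|_F^2\Big)^{1/2}$$
is at most twice its maximum over pairs of net points.

For fixed $V,W$, this expression is a $1$-Lipschitz function of $G$, with mean at most $j\sqrt\nu\le\sqrt{dj}$. By Gaussian concentration, it exceeds $(1+u)\sqrt{dj}$ with probability at most $e^{-dju^2/2}$. For $u\ge6$ we have $9^{4dj}\le e^{dju^2/4}$. A union bound gives
$$\Pr\big[h(G)>2(1+u)\sqrt d\,\big]\le\sum_{j\ge1}e^{-ju^2/4},\qquad u\ge6.$$
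Integrating in $u$ proves the claim with an absolute constant $C_1$.

*Step 3: passing to unitary matrices.* Write $G_i=O_i(G_i^*G_i)^{1/2}$. The factor $O_i$ is Haar distributed and independent of the other factor. By invariance, $\mathbb E(G_i^*G_i)^{1/2}=\alpha I$ with $\alpha=\mathbb E\|G_i\|_*/d$. Applying (A.1) and (2.5) to square matrices of order $d$ gives $\alpha\ge c(d,d)\sqrt d\ge\sqrt d/3$.

The function $f$ is convex and positively homogeneous. Jensen's inequality, conditional on $O=(O_1,\dots,O_\nu)$, yields
$$\alpha\,\mathbb Ef(O)\le\mathbb Ef(G)\le2C_1\sqrt{\nu d}.$$
Hence some tuple satisfies $f(O)\le6C_1\sqrt\nu$. ∎

## Bibliography

[1] A. S. Bandeira, C. Kennedy and A. Singer, *Approximating the little Grothendieck problem over the orthogonal and unitary groups*, Math. Program., 160 (2016).

[2] F. L. Bauer, *Optimally scaled matrices*, Numer. Math., 5 (1963).

[3] A. Ben-Tal and A. Nemirovski, *On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty*, SIAM J. Optim., 12 (2002).

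[4] A. Ben-Tal, A. Nemirovski and C. Roos, *Extended matrix cube theorems with applications to μ-theory in control*, Math. Oper. Res., 28 (2003).

[5] J. Briët, F. M. de Oliveira Filho and F. Vallentin, *The positive semidefinite Grothendieck problem with rank constraint*, Proc. ICALP, 2010.

[6] J. Demmel, *Nearly optimal block-Jacobi preconditioning*, SIAM J. Matrix Anal. Appl., 44 (2023).

[7] M. L. Doğan, A. Ergür and E. Tsigaridas, *Optimal preconditioning is a geodesically convex optimization problem*, arXiv:2512.06618.

[8] G. E. Forsythe and E. G. Straus, *On best conditioned matrices*, Proc. Amer. Math. Soc., 6 (1955).

[9] S. Ghadimi, W. L. Jung, A. Sujanani, D. Torregrosa-Belén and H. Wolkowicz, *Optimal diagonal preconditioning beyond worst-case conditioning: theory and practice of omega scaling*, arXiv:2509.23439.

[10] G. H. Golub and J. M. Varah, *On a characterization of the best $\ell_2$-scaling of a matrix*, SIAM J. Numer. Anal., 11 (1974).

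[11] J. W. Helton, I. Klep, S. McCullough and M. Schweighofer, *Dilations, linear matrix inequalities, the matrix cube problem and beta distributions*, Mem. Amer. Math. Soc., 257 (2019).

[12] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, arXiv:2310.18265.

[13] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*, Princeton University Press, 1981.

[14] C. McCarthy and G. Strang, *Optimal conditioning of matrices*, SIAM J. Numer. Anal., 10 (1973).

[15] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998).

[16] G. Pisier, *Grothendieck's theorem, past and present*, Bull. Amer. Math. Soc., 49 (2012).

[17] G. Pisier, *The similarity degree of an operator algebra*, St. Petersburg Math. J., 10 (1999).

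[18] Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou, *Optimal diagonal preconditioning*, arXiv:2209.00809.

[19] A. Shapiro, *Optimally scaled matrices, necessary and sufficient conditions*, Numer. Math., 39 (1982).

[20] A. Tselishchev, *Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps*, arXiv:2508.02802.

[21] N. Th. Varopoulos, *On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory*, J. Funct. Anal., 16 (1974).
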